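# Neural Belief Propagation Decoders Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural belief propagation (NBP) attaches trainable weights to the messages of an iterative decoder. Generalization bounds compare a trained NBP decoder with the best decoder in its class, but they do not say how good that decoder is. We answer this question for a class of Tanner graphs that includes every sufficiently long connected regular graph with degrees $3\le d_v<d_c$. On the given graph, and by a choice of weights alone, NBP simulates any Boolean circuit that decodes from the syndrome and the channel reliabilities. The cost is logarithmically many iterations per gate, plus a polynomial overhead. As the number of iterations grows, the best min-sum decoder approaches the maximum-likelihood block error rate, and the best sum-product decoder approaches the optimal bit error rate. Both optimal rates are also approached with messages restricted to $\{-1,0,1\}$. Consequently, empirical risk minimization over NBP decoders competes with every polynomial-size circuit decoder using polynomially many samples.

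## 1 Introduction

NBP decoders unroll belief propagation (BP) and learn weights for its messages [2, 3]. Adiga, Xiao, Tandon, Vasić and Bose [1] began their learning-theoretic analysis. They bounded the generalization gap by $\tilde O(\sqrt{nd_v^2T^2/m})$ for blocklength $n$, variable node degree $d_v$, $T$ iterations and $m$ samples. Related bounds are now available for transformer decoders [4]. The question behind [1] is how well a trained decoder performs on unseen data. A generalization bound answers only part of it, because the class might contain no good decoder.

The architecture does look restrictive. Messages are scalars, nodes have no memory, and no message may be returned along the edge on which it arrived. The constraints of the BP structure motivated the syndrome-based networks of [5], and the limited expressive power of scalar messages motivates the recent vector-valued decoder of [6].

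Existing optimality results either leave the architecture or restrict the input. An arbitrary function of the syndrome and reliabilities can implement maximum a posteriori (MAP) decoding [5]. A network with one neuron per codeword can implement maximum-likelihood (ML) decoding [7]. Specially weighted min-sum decoders return the ML codeword when a consistency or local-optimality condition holds [8, 9]. Finite-alphabet decoders can outperform BP in the error floor [10]. To our knowledge, the following question has remained open: *On a given Tanner graph, which decoders can be obtained by choosing the NBP weights, and with how many iterations?*

**Main Contributions:**

1. *Efficient simulation of arbitrary decoders.* On a Tanner graph with $N$ edges, NBP reproduces all output bits of a circuit with $S$ gates and $J$ reliability comparisons in $O(S\log N+JN^3+N^4)$ iterations (Theorem 1). No girth or expansion assumption is needed.
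2. *Universality, even with ternary messages.* The only obstructions to approximation are the codeword symmetry of message passing and, for min-sum, scale invariance. Three message values suffice (Theorems 2 and 3).
3. *Guarantees on unseen data against decoders outside the class.* We compare the empirical risk minimizer with arbitrary circuits and with the MAP decoder (Theorem 4).

Several ingredients are borrowed. Storing a computation in the digits of one real number goes back to [12, 13], and our elementary update resembles the one-neuron residual block of [14]. The ternary construction uses the standard three-state evaluation of a disjunctive normal form. We also use the max-flow min-cut theorem for linking systems [15], known in information theory through deterministic relay networks [16, 17]. The new work is to realize these computations by extrinsic messages on a prescribed graph, and to deliver all $n$ decisions in the same iteration.

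## 2 Preliminaries and Problem Statement

Let $\mathbf H$ be an $r\times n$ binary parity-check matrix, possibly with redundant rows. Its Tanner graph $\mathcal G$ has $N$ edges and largest check node degree $d_{\max}$. We write $\partial v$ and $\partial c$ for neighborhoods.

The decoder receives log-likelihood ratios $\lambda\in\mathbb R^n$. We use the architecture of [1, 2]. Starting from $p_0=0$, iteration $t\le T$ computes, on each edge $(v,c)$,

$$q_t(v,c)=W_1^{(t)}[v,c]\,\lambda_v+\sum_{c'\in\partial v\setminus c}W_2^{(t)}[v,c,c']\,p_{t-1}(v,c'),\tag{1}$$

$$p_t(v,c)=\mathop{\boxplus}_{u\in\partial c\setminus v}q_t(u,c).\tag{2}$$

The outputs are

$$o_v=W_4[v]\,\lambda_v+\sum_{c\in\partial v}W_3[v,c]\,p_T(v,c).\tag{3}$$

Bit $v$ is decoded as $0$ if $o_v>0$ and as $1$ if $o_v<0$. A tie returns the channel's hard decision. Weights are arbitrary real numbers. We consider three classes.

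- In the *min-sum* class $\mathcal F_T^{\rm MS}$, $\boxplus_i x_i=\prod_i\operatorname{sgn}(x_i)\cdot\min_i|x_i|$.
- In the *sum-product* class $\mathcal F_T^{\rm SP}$, $\boxplus_i x_i=2\tanh^{-1}\prod_i\tanh(x_i/2)$.
- The *ternary* class $\mathcal F_T^{\rm TER}$ uses min-sum and applies a quantizer $\mathsf Q$ to the right side of (1). Here $\mathsf Q(x)=\operatorname{sgn}x$ if $|x|\ge1$, and $\mathsf Q(x)=0$ otherwise. This is ternary message passing [11] with the weights of (1).

Assume that no $\lambda_v$ is zero. Let $\bar x\in\mathbb F_2^n$ be the hard decisions, and put

$$a_v=|\lambda_v|,\qquad \sigma=\mathbf H\bar x,\qquad s_c=(-1)^{\sigma_c},\qquad \Omega=(0,\infty)^n\times\{\pm1\}^r.$$

A decoder is *symmetric* if it returns $\bar x+e(a,s)$ for a Borel function $e:\Omega\to\mathbb F_2^n$, called its *flip pattern*. It is *scale invariant* if also $e(\rho a,s)=e(a,s)$ for all $\rho>0$.

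By a *channel* we mean a binary-input memoryless symmetric channel with finite, almost surely nonzero log-likelihood ratios, used with uniformly random codewords. Examples are the Gaussian channel and the binary symmetric channel (BSC). With suitable tie-breaking, the bitwise MAP decoder is symmetric [5, Theorem 1]. The ML decoder minimizes $\sum_ve_va_v$ subject to $\mathbf He=\sigma$, so it is symmetric and scale invariant. We write $\mathcal R_{\rm BER}(f)$ for the bit error rate of $f$.

**Problem Statement.** We seek to determine which decoders the three classes can approximate, how many iterations suffice, and how $\inf_{f\in\mathcal F_T}\mathcal R_{\rm BER}(f)$ compares with the risk of unrestricted decoders.

## 3 Main Results

We begin with the familiar necessary condition.

**Proposition 1.** *Every decoder in the three classes is symmetric. Every min-sum decoder is scale invariant.*

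The proof is in Appendix A. We show that there is no further restriction on the following graphs.

**Definition 1** *(Admissible graph).* Put $g=\lceil\log_2(n+r)\rceil$ and $h=4g+3$. The graph $\mathcal G$ is admissible if it is connected, all its degrees are at least $3$, and

$$N\ge 2n+r+2h\,d_{\max}.\tag{4}$$

If variable degrees are at least $3$ and check degrees are at least $4$, then $N-2n-r\ge N/12$. Hence every sufficiently long connected regular graph with $3\le d_v<d_c$ is admissible. For $(3,6)$-regular graphs, $n\ge1128$ suffices. Irregular and dense graphs are also allowed. Any connected graph with check degrees at least $3$ becomes admissible if the rows of $\mathbf H$ are repeated enough times.

**Definition 2** *(Circuit decoder).* A *linear test* is a function $\operatorname{sgn}(\sum_v\alpha_va_v)$. A *threshold test* is a function $\operatorname{sgn}(a_v-\tau)$. An $(S,J)$-circuit decoder is a symmetric decoder whose flip pattern is computed from $\sigma$ and $J$ tests by $S$ AND, OR and NOT gates of fan-in at most two.

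**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be admissible, let $e$ be an $(S,J)$-circuit decoder, and let $\Omega_0\subset\Omega$ be a compact set on which no test has a zero argument. For every*

$$T\ge C\,(S\log N+JN^3+N^4),\tag{5}$$

*some decoder in $\mathcal F_T^{\rm SP}$ agrees with $e$ in all $n$ bits throughout $\Omega_0$. If all tests are linear, the same holds for $\mathcal F_T^{\rm MS}$.*

The bound (5) does not depend on $\Omega_0$. If the test arguments are almost surely nonzero, the probability of disagreement can therefore be made arbitrarily small at a fixed $T$. If in addition the channel has finitely many outputs, that probability can be made zero.

**Proof-sketch of Theorem 1:** A check node whose other inputs are large forwards a message, multiplied by its syndrome sign. One real number can therefore travel through the graph. Sending two copies in opposite directions around a cycle, and clipping one of them, implements $z\mapsto z+\gamma\operatorname{sgn}z$. Two such updates evaluate one gate of a circuit stored in the digits of $z$.

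This produces the answer one bit at a time, whereas (3) reads all bits at once. We store the earlier bits in the signs of the remaining messages, which evolve as a linear network over $\mathbb F_2$. A min-cut argument gives weights for which the map from emitted bits to outputs is invertible. The circuit applies the inverse of this map before emitting. The full proof is in Appendices B–D.

**Remark 1 (Polynomially Many Iterations).** Consider admissible graphs with $N\le\operatorname{poly}(n)$ and BSC inputs $\lambda\in\{\pm1\}^n$. Appendix B gives dyadic weights with $O(S+N^2)$ bits. Conversely, min-sum with polynomially many iterations and weight bits can be evaluated exactly in polynomial time. Thus *a family of symmetric decoders has polynomial-size circuits if and only if it is computed by min-sum NBP with polynomially many iterations and weight bits.*

**Remark 2 (Bounded Weights).** In a min-sum decoder, multiply $W_1^{(t)}$ by $\rho^t$, $W_2^{(t)}$ and $W_3$ by $\rho$, and $W_4$ by $\rho^{T+1}$. This multiplies all outputs by $\rho^{T+1}$. Taking $\rho>0$ small, the min-sum statement holds within the bounded-weight class of [1], for every positive bound.

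**Remark 3 (Erasures).** Nonzero inputs are necessary. If $\lambda$ vanishes on a stopping set, induction shows that all messages at its variable nodes vanish, whatever the weights.

Suppose instead that erasures are represented by $\lambda_v=1/2$ and received bits by $\pm1$. The tests $\operatorname{sgn}(a_v-\frac34a_1)$ and $\operatorname{sgn}(a_1-\frac34a_v)$ identify the erased set whenever some bit is received. Gaussian elimination takes $O(N^3)$ gates. Hence $O(N^4)$ min-sum iterations correct every erasure pattern that ML decoding corrects.

The decoder of Theorem 1 uses high-precision messages. The next result shows that precision is not needed for universality. A *box* is a set $\{(a,s):s=s^*,\ \tau_v<a_v<\tau'_v\text{ for all }v\}$ with $0<\tau_v<\tau_v'<\infty$.

**Theorem 2.** *Let $\mathcal G$ be admissible, and prescribe a flip pattern on each of $K\ge1$ disjoint boxes. For every $T\ge CKN^7$, where $C$ is absolute, some decoder in $\mathcal F_T^{\rm TER}$ has the prescribed flip pattern throughout each box.*

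The proof is in Appendix E. On the BSC, it follows that one ternary decoder can correct any $K$ error patterns with distinct syndromes, regardless of trapping sets.

**Theorem 3.** *Let $\mathcal G$ be admissible. Fix a probability measure on $\Omega$, a symmetric decoder $e$, and $\epsilon>0$. For all sufficiently large $T$, both $\mathcal F_T^{\rm SP}$ and $\mathcal F_T^{\rm TER}$ contain a decoder that agrees with $e$ with probability at least $1-\epsilon$. If $e$ is scale invariant, so does $\mathcal F_T^{\rm MS}$. In particular, on every channel,*

$$\lim_{T\to\infty}\inf_{f\in\mathcal F_T^{\rm SP}}\mathcal R_{\rm BER}(f)=\lim_{T\to\infty}\inf_{f\in\mathcal F_T^{\rm TER}}\mathcal R_{\rm BER}(f)=\mathcal R_{\rm BER}({\rm MAP}),$$

*and the infimum of the block error rate over each of the three classes tends to that of ML decoding.*

We now return to performance on unseen data. Let $\hat f$ minimize the empirical bit error rate on $m$ independent samples.

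**Theorem 4.** *Fix an admissible graph and a channel.*

*(a) Let $\mathsf D$ be any circuit with $S$ gates that estimates the codeword from $\bar x$ and $J$ linear tests with almost surely nonzero arguments. For a sufficiently large absolute constant $C$ and any $T$ satisfying (5), the minimizer over $\mathcal F_T^{\rm MS}$ satisfies, with probability at least $1-\delta$,*

$$\mathcal R_{\rm BER}(\hat f)\le\mathcal R_{\rm BER}(\mathsf D)+\frac{CN^2T}{\sqrt m}+\sqrt{\frac{2\log(1/\delta)}m}.$$

*(b) If $T\to\infty$ and $T=o(\sqrt m)$, the risk of the minimizer over $\mathcal F_T^{\rm TER}$ tends to $\mathcal R_{\rm BER}({\rm MAP})$ in probability.*

Theorems 3 and 4 are proved in Appendix F.

## 4 Conclusions

On admissible graphs, the NBP architecture imposes no limit on decoding performance beyond its symmetries, and it simulates circuit decoders with polynomial overhead. A performance plateau on such a graph must come from the iteration budget, from restrictions on the weights, or from training.

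These are existence results. The iteration counts are far above practical values, exact ML decoding may require exponentially many iterations, and we do not claim that gradient descent finds our weights. The constructions use weights of both signs that vary between iterations. Open directions include (a) weights shared across iterations, (b) variable nodes of degree one or two, (c) binary messages, and (d) reducing the additive term $N^4$.

## Appendix A: Proof of Proposition 1

Multiply $q_t(v,c)$, $p_t(v,c)$ and $o_v$ by $\operatorname{sgn}\lambda_v$. The quantizer is odd, and both check rules are odd in each argument. The normalized quantities therefore satisfy (1) and (3) with $a_v$ in place of $\lambda_v$, while (2) becomes

$$p_t(v,c)=s_c\mathop{\boxplus}_{u\in\partial c\setminus v}q_t(u,c).\tag{6}$$

They depend only on $(a,s)$, and bit $v$ is flipped exactly when its normalized output is negative. For min-sum they are positively homogeneous in $a$. ∎

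All messages below are normalized in this way.

## Appendix B: Proof of Theorem 1

It suffices to construct a decoder with at most the stated number of iterations, since unused iterations can be added at the start.

### B.1 Tokens and programs

An *arc* is a directed edge. A *position* is a variable-to-check arc, written $(v,c)$. A *walk* is a sequence of consecutive arcs in which no arc is followed by its reverse. Its *sign* is the product of $s_c$ over its passages through check nodes, counted with multiplicity.

Unless specified otherwise, a variable-to-check message is *idle*: $q_t(v,c)=R_ta_v$ for a large constant $R_t$. A *token* at position $(v,c)$ is a designated message $z=q_t(v,c)$. If the other inputs of $c$ are idle, min-sum gives

$$p_t(v',c)=s_cz\qquad\text{for all }v'\in\partial c\setminus v.$$

Node $v'$ can copy this value to any position $(v',c')$ with $c'\ne c$. It can also scale the value and add a multiple of $a_{v'}$. A token can thus follow any walk, passing one check per iteration, and is multiplied by the sign of the walk. Tokens travel in the same way in the ternary class, where idle messages equal $1$.

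Large constants are chosen in the order of the iterations. This is possible because, on $\Omega_0$, all messages are bounded and every $a_v$ is bounded away from zero.

Call a subgraph *mixing* if it is connected, has minimum degree at least $2$, and contains an edge whose ends both have degree at least $3$ in the subgraph.

**Lemma 1.** *(a) In a connected subgraph of minimum degree at least $2$ that is not a cycle, there is a walk from any arc to any other. In a mixing subgraph, there is a walk of exactly $t$ iterations between any two positions, for every $t\ge N^2$.*

*(b) Every position $\pi$ lies in a connected subgraph $D_\pi$ of minimum degree at least $2$ with at most $2g+1$ checks and $4g+1$ edges.*

*(c) For any two positions and any set $B$ of checks, there is a walk from the first position to the second with length $O(N^2)$ and sign $\prod_{c\in B}s_c$.*

A *move* is a block of iterations that starts with one token at a position $\pi$ and ends with one token at a position $\pi'$. In each iteration it *occupies* some checks, including those holding tokens. The other checks are *free*. A move sets only the inputs of occupied checks, and reads only their outputs and the reliabilities. We require that all checks occupied during the move, together with those of $D_\pi$ and $D_{\pi'}$, number at most $h$.

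A *program* is a sequence of consecutive moves in which $n$ boundaries are marked. The start and end count as boundaries, and the first token may come from arbitrary earlier iterations. The *itinerary* of a program records the positions at the boundaries, the checks occupied in each iteration, and the marks. It does not record weights.

**Lemma 2** *(Loading the outputs).* *For every itinerary on an admissible graph there are binary matrices $\mathbf A$ and $\mathbf A'$, with $\mathbf A$ invertible, such that the following holds. Suppose that, throughout $\Omega_0$, a min-sum or ternary program with this itinerary has a nonzero token of sign $(-1)^{b_j(a,s)}$ at mark $j$, for each $j$. With $O(N^3)$ additional iterations per move, it can be completed to a decoder whose outputs on $\Omega_0$ are nonzero and whose flip pattern there is $\mathbf Ab+\mathbf A'\sigma$.*

These lemmas are proved in Appendices C and D. We first apply them to min-sum decoders with linear tests.

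### B.2 Two operations on one register

Fix a shortest cycle $Z_0=(u_0,c_1,u_1,\dots,u_{k-1},c_k,u_0)$. By Lemma 1(b), $2\le k\le2g+1$. Choose $c_0\in\partial u_0\setminus\{c_1,c_k\}$ and $w\in\partial c_1\setminus\{u_0,u_1\}$, and put $\omega=a_w$. The *register* is a token $z$ that returns to $\pi_0=(u_0,c_0)$ after every operation.

**Operation I.** *If $z$ does not vanish on $\Omega_0$, then for any constant $\gamma$ the update $z\leftarrow z+\gamma\omega\operatorname{sgn}z$ is a move of $O(\log N)$ iterations.*

The subgraph $Z_0\cup D_{\pi_0}$ has $O(g)$ edges and at most $4g+2$ checks, and it is not a cycle. By Lemma 1(a), move the token inside it to the arc $c_0\to u_0$, where it has value $z'=\pm z$.

Node $u_0$ sends $\mu z'$ to $c_1$ and $z'$ to $c_k$. By continuity and compactness, we can choose $\mu$ so that $|\mu z'|\ge\omega$ on $\Omega_0$. In this iteration $w$ sends $a_w$ to $c_1$. The first copy therefore leaves $c_1$ as $s_{c_1}\omega\operatorname{sgn}z'$.

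The copies continue around $Z_0$ in opposite directions. They do not interfere when they cross, because each leaves by the edge on which the other entered, and an outgoing message ignores the input on its own edge. They return to $u_0$ simultaneously, having passed the same checks.

Add them with weights $\gamma$ and $1$ at position $\pi_0$. The result is $\chi\,(z+\gamma\omega\operatorname{sgn}z)$, where $\chi$ is the sign of the closed walk followed by either copy. Traversing that closed walk once more with a single token cancels $\chi$.

**Operation II.** *Let $y$ be a linear test of the circuit, a sign $s_c$, or the constant $1$. The update $z\leftarrow z+\gamma\omega y$ takes $O(N^3)$ iterations.*

Create a second token, the *messenger*, with value $0$. For the test $\operatorname{sgn}\sum_v\alpha_va_v$, it visits every variable node $v$ and adds $\alpha_va_v$ there. Lemma 1(c) joins these visits by walks of sign $+1$. The messenger then goes with sign $+1$ to $(u_0,c_1)$, where it is amplified and clipped as above. Finally it walks to $(u_1,c_1)$, with the sign chosen so that $p(u_0,c_1)=\omega y$. For $y=1$ or $y=s_c$, use the test $\operatorname{sgn}a_1=1$ and adjust the sign of the last walk.

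The register must never share a check with the messenger in the same iteration. We construct its walk backwards. In the messenger's last iteration, the register passes from $c_k$ to $u_0$.

Suppose it passes from $c$ to $v$ in iteration $t$. Choose $v'\in\partial c\setminus v$. The set $\partial v'\setminus c$ has at least two checks, so one of them is not used by the messenger in iteration $t-1$. Let the register come from that check. Continue back to the creation of the messenger.

By Lemma 1(c), precede this by a walk from $\pi_0$ that makes the register's total sign $+1$. Sharing a variable node causes no interference, since each outgoing message has its own weights. At the end, $u_0$ receives $z$ from $c_k$ and $\omega y$ from $c_1$, and combines them at $\pi_0$.

### B.3 Evaluating the circuit

Consider the itinerary of $2n$ consecutive copies of Operation I, marked before copies $1,3,\dots,2n-1$. It depends only on $\mathcal G$. Take its matrices from Lemma 2, and add $O(N^2)$ gates to the given circuit so that it computes

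$$b=\mathbf A^{-1}(e+\mathbf A'\sigma).\tag{7}$$

Represent a bit $\beta$ by $(-1)^\beta$. Number the circuit nodes $1,\dots,S'$ in topological order. The inputs and a constant $+1$ come first, and $n$ nodes copying $b_1,\dots,b_n$ come last. Then $S'=O(S+J+N^2)$.

AND and OR are $\operatorname{sgn}(y+y'\pm1)$, and NOT is $\operatorname{sgn}(-y)$. Hence each non-input node $j$ has value $y_j=\operatorname{sgn}d_j$, where

$$d_j=\sum_{i<j}\kappa_{ji}y_i$$

is a sum of one or three terms $\pm y_i$. For an input node, put $d_j=y_j$ and $\kappa_{ji}=0$.

Starting from $z=0$, use Operation II to add $8^{-j}\omega y_j$ for each input node $j$. Then process all nodes in order, maintaining the following invariant before node $i$:

$$z=\omega\sum_{j\ge i}8^{-j}d_j^{(i)}.\tag{8}$$

Here $d_j^{(i)}=y_j$ for inputs, and $d_j^{(i)}=\sum_{l<i}\kappa_{jl}y_l$ otherwise. All these digits have absolute value at most $3$, and the leading digit is $d_i\in\{\pm1,\pm3\}$. The remaining terms total at most $\frac37\omega8^{-i}$ in absolute value. Thus $z\ne0$ and $\operatorname{sgn}z=y_i$.

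Apply Operation I with

$$\gamma=-2\cdot8^{-i}+\sum_{j>i}8^{-j}\kappa_{ji}.$$

This updates all later digits and changes the leading digit to $d_i-2y_i\in\{\pm1\}$. That digit is now the sign of $z$. A second application with $\gamma=-8^{-i}$ removes it and establishes (8) for $i+1$.

The last $2n$ operations have the itinerary fixed above, and the sign at mark $j$ is $(-1)^{b_j}$. Lemma 2 and (7) give the flip pattern $e$. The number of iterations is

$$O\big((J+r+1)N^3+S'\log N+nN^3\big),$$

which is within (5). When $a\equiv1$, no tests are needed, all coefficients $\gamma$ are multiples of $8^{-S'}$, and $\mu=R_t=8^{S'+1}$ suffices. The weights introduced by Lemma 2 are $0$, $1$ and $R_t$. This gives the bit length claimed in Remark 1.

### B.4 Sum-product decoders

For two inputs, the sum-product and min-sum rules differ by at most $\log2$. Both rules are associative, and min-sum is $1$-Lipschitz in each input. For $d$ inputs they therefore differ by at most $(d-1)\log2$.

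Multiply all channel weights of the min-sum decoder by $\theta$ and use sum-product checks. By induction over the iterations, the new messages divided by $\theta$ converge uniformly on $\Omega_0$ to the old ones as $\theta\to\infty$. The old outputs are continuous and nonzero on $\Omega_0$, so the decisions agree for large $\theta$.

It remains to implement a threshold test $\operatorname{sgn}(a_v-\tau)$. Choose $c\in\partial v$ and two further neighbors $u,u'$ of $c$. Temporarily allow the min-sum construction to create a messenger at $c$ with value $p(u',c)=s_ca_ua_v$. It walks to $u$ with sign $s_c$ and subtracts $\tau a_u$. Its value is then $a_u(a_v-\tau)$, and Operation II proceeds as before.

To realize this creation step with sum-product, send $a_v/\theta$ and $a_u/\theta$ to $c$, and send $\theta a_x$ from every other neighbor $x$. Then

$$2\theta^2p(u',c)\longrightarrow s_ca_ua_v$$

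uniformly on $\Omega_0$. Multiply the weight that reads this message by $2\theta^3$. No other output of $c$ in that iteration is used, so the preceding convergence argument still applies. ∎

## Appendix C: Walks in Tanner Graphs

*Proof of Lemma 1.* (a) The first assertion is the standard irreducibility of the non-backtracking matrix [18].

For the second, let $\wp$ be the period of the digraph on arcs. Arcs have classes modulo $\wp$ that increase by one along a walk. At a node $x$ of degree at least $3$, any two incoming arcs have a common successor. So all incoming arcs have one class $\phi_x$, and all outgoing arcs have class $\phi_x+1$. For two adjacent such nodes, $\phi_y=\phi_x+1$ and $\phi_x=\phi_y+1$, so $\wp$ divides $2$.

The graph is bipartite, so $\wp=2$ and the two-step digraph on positions is primitive. By Wielandt's theorem [19], a primitive digraph with at most $N$ vertices has walks of every length $t\ge(N-1)^2+1$ between any two vertices.

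(b) Fix one orientation of the edge. At least $2^{g+1}-1>n+r$ walks start with this arc and have at most $g$ further arcs. Choose two distinct ones with the same endpoint and minimum total length.

Either their last arcs differ, or one is the initial arc alone and its endpoint is an interior node of the other. In both cases, every node of their union has degree at least $2$, except possibly the tail of the initial arc. Let $D_\pi$ be the union of these subgraphs for the two orientations. It has at most $4g+1$ edges and at most $1+2\lfloor g/2\rfloor+2\lceil g/2\rceil=2g+1$ checks.

(c) First, there is a walk of sign $+1$ and length $O(N)$ from any arc to its reverse. Walk to $c_0\to u_0$, go twice around $Z_0$, and retrace the first part. Call this a *reversal*.

Given a position $\pi$ and a check $c$, choose distinct $v_1,v_2,v_3\in\partial c$. Walk from $\pi$ to $v_1\to c$. Pass through $c$ to $v_2$ and reverse. Pass through $c$ to $v_3$ and reverse. Pass through $c$ to $v_1$, retrace the initial walk, and reverse once more. This closed walk has length $O(N)$ and sign $s_c^3=s_c$. Prefixing at most $r$ such walks to a shortest walk between the given positions produces any required sign. ∎

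## Appendix D: Loading the Outputs

### D.1 Subgraphs that store bits

For a set $B$ of checks, delete $B$ from $\mathcal G$ and then repeatedly delete nodes of degree at most one. Let $\mathcal G_B$ be the union of the mixing components of what remains. If $B\subseteq B'$, then $\mathcal G_{B'}\subseteq\mathcal G_B$. Also $\mathcal G_\emptyset=\mathcal G$.

Call a set of edges a *store* if it gives every check an even degree and gives no variable node degree one.

**Lemma 3.** *(a) If $|B|\le h$, then $\mathcal G_B$ contains a store with at least $n$ edges.*

*(b) Some store meets every variable node of $\mathcal G$.*

*Proof.* (a) Let $\nu$ denote the number of edges minus the number of nodes. After deleting $B$, we have $\nu\ge N-n-r-hd_{\max}$, and at most $hd_{\max}$ edges of $\mathcal G$ leave the remaining node set.

Deleting a node of current degree at most one does not decrease $\nu$. It also does not increase the number of leaving edges, because the node has degree at least $3$ in $\mathcal G$. Every remaining node of degree two has a leaving edge, so at the end there are at most $hd_{\max}$ such nodes.

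In a non-mixing component with $n_2$ nodes of degree two, every edge meets one of those nodes. Such a component has at most $2n_2$ edges, and hence $\nu\le n_2$. By (4),

$$\nu(\mathcal G_B)\ge N-n-r-2hd_{\max}\ge n.$$

Take a spanning forest of $\mathcal G_B$ and add all its fundamental cycles modulo $2$. The result has all degrees even and contains every edge outside the forest. It therefore has at least $n$ edges.

(b) Since $\deg v\le3(\deg v-2)$, every set $X$ of checks satisfies

$$3|X|\le\sum_{v\in\partial X}\deg v\le3\sum_{v\in\partial X}(\deg v-2).$$

By Hall's theorem, each check of odd degree can select an incident edge so that at most $\deg v-2$ selected edges meet any $v$. Delete the selected edges. ∎

### D.2 Flows through a sequence of matrices

Let $M_1,\dots,M_\Lambda$ be matrices over a field, where $M_l$ has row set $I_l$ and column set $I_{l-1}$. A *cut* is a sequence $X_l\subseteq I_l$ with $X_0=I_0$ and $X_\Lambda=\emptyset$. Its *cost* is

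$$\sum_{l=1}^{\Lambda}\operatorname{rank}M_l[I_l\setminus X_l,\ X_{l-1}].$$

**Lemma 4** ([15, 17]). *Every cut costs at least $\operatorname{rank}(M_\Lambda\cdots M_1)$. If every cut costs at least $n$, there are $n$-element sets $Y_l\subseteq I_l$ such that every $M_l[Y_l,Y_{l-1}]$ is nonsingular.*

We recall the short derivation. If $\Delta$ is a diagonal matrix of new indeterminates, the Cauchy–Binet formula and the matroid intersection theorem give

$$\operatorname{rank}(U\Delta V)=\min_X\big(\operatorname{rank}U[\cdot,X]+\operatorname{rank}V[X^c,\cdot]\big).$$

By induction, the minimum cost is the rank of $M_\Lambda\Delta_{\Lambda-1}\cdots\Delta_1M_1$. Setting each $\Delta_l$ to the identity proves the first assertion. Expanding a nonzero $n\times n$ minor by Cauchy–Binet proves the second.

### D.3 Proof of Lemma 2

**Step 1: Pauses.** Put $L=C_0N^2$ for a large absolute integer $C_0$. At every boundary of the program, insert a *pause*.

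If the token is at $\pi$, choose a cycle $Z\subseteq D_\pi$. Choose a closed walk in $D_\pi$ from $\pi$ that circles $Z$ for more than $(n+1)L$ consecutive iterations and has length $O(nL)$. This walk exists by Lemma 1(a), or trivially if $D_\pi$ is a cycle. The token traverses it twice, so its value is unchanged. We call the circling in the first traversal the *laps*.

Write $\mathcal G_Z$ for $\mathcal G_B$ with $B$ the set of checks of $Z$. It is nonempty by Lemma 3(a).

After the last pause, discard the token and run $nL+1$ iterations with all checks free. Treat this final stretch as one more pause, with $Z=\emptyset$. Each pause takes $O(N^3)$ iterations.

**Step 2: Routes during a pause.** A *route* is a timed walk that passes checks only when they are free. We claim that, during the laps, there is a route of exactly $L$ iterations from any position of $\mathcal G_Z$ to any other.

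Within one component this is Lemma 1(a). For different components $\Gamma$ and $\Gamma'$, take shortest paths $P$ and $P'$ from them to $Z$, allowing paths of length zero. Walk inside $\Gamma$ and follow $P$. Then follow $Z$ in the token's direction, for at least one edge, until reaching $P'$. Follow $P'$ backwards and walk inside $\Gamma'$ to the target. Consecutive parts use disjoint edge sets, so there is no backtracking.

This walk can meet an occupied check only on $Z$. There it advances one check per iteration, as the token does, so the two coincide either at every check or at none. Since $Z$ has at least two checks, a delay of one iteration turns the first case into the second. Lemma 1(a) lets us choose this delay inside $\Gamma$, and adjust the total duration to $L$ inside $\Gamma'$. This proves the claim.

In the pause at mark $j$, we also choose an *emission message* during the first lap. Take a shortest path $P$ from a component $\Gamma$ of $\mathcal G_Z$ to a node $x\in Z$.

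- If $x$ is a check, use its output on the edge of $P$ when the token passes it.
- If $x$ is a variable node, use the message that brings the token to $x$.

In either case the message is nonzero. Its sign is $(-1)^{b_j}$ times a product of syndrome signs fixed by the itinerary. From this message, a route follows $P$ into $\Gamma$ within the first $L$ iterations of the laps, and stays in $\Gamma$ until the laps end.

**Step 3: The linear network.** We form a sequence of matrices over a field of rational functions over $\mathbb F_2$. The first layer consists of $n$ sources, and the last consists of the $n$ outputs. The intermediate layers contain, alternately, the messages $q_t$ and $p_t$ of the paused program. The nonzero entries are as follows.

- From $p_{t-1}(v,c')$ to $q_t(v,c)$ for $c'\ne c$, and from $p_T(v,c)$ to output $v$, the entry is a new indeterminate.
- From $q_t(u,c)$ to $p_t(v,c)$ for $u\ne v$, the entry is $1$ if $c$ is free in iteration $t$.
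- Source $j$ has a private copy in each layer before its emission message. Entries $1$ join consecutive copies, and join the last copy to that message.

Routes are paths along nonzero entries. Each entry of the third kind is alone in its row and column, because an emission message is an output of an occupied check.

Restricted to the edges of a store whose checks are free, the matrices between message layers are invertible. Indeed, a variable block has zero diagonal, distinct indeterminates elsewhere, and size at least two. A check block is the all-ones matrix plus the identity, of even size, and its square is the identity in characteristic two.

**Step 4: Every cut costs at least $n$.** Suppose that some cut costs less than $n$. In each pause, take $n$ consecutive windows of $L$ iterations, placed after the first $L$ iterations of the laps. In the final stretch, use its $n$ windows.

In each pause, some window contributes zero cost, so no route in that window leaves the cut. By Step 2, one of the following holds, and we label the pause accordingly.

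- *Empty:* at the start of the window, no position of $\mathcal G_Z$ is in the cut.
- *Full:* at the end of the window, all positions of $\mathcal G_Z$ are in the cut.

Call the corresponding iteration the *witness* of the pause.

*The final stretch is not full.* Otherwise, restrict the matrices after its witness to the store of Lemma 3(b) and the outputs. The output matrix has rank $n$, and all the others are invertible. By Lemma 4, the cut would cost at least $n$.

*A full pause is not followed by an empty one.* Let their cycles be $Z$ and $Z'$. By the definition of a move, there is a set $B$ of at most $h$ checks that contains the checks of both cycles and every check occupied between the witnesses. Lemma 3(a) gives a store in $\mathcal G_B\subseteq\mathcal G_Z\cap\mathcal G_{Z'}$ with at least $n$ edges. It lies inside the cut at the first witness and outside it at the second, and its matrices in between are invertible. Again the cut would cost at least $n$.

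Hence every pause is empty. Follow source $j$ along its private copies and then along its emission route, up to the witness of its pause. This path starts inside the cut and ends outside it, so it contains a nonzero entry that leaves the cut. Choose one such entry for each $j$.

A chosen entry of the third kind is alone in its row and column. The other chosen entries lie in different pauses, so each matrix contains at most one of them. The chosen entries therefore contribute total rank at least $n$, a contradiction.

**Step 5: Choosing the weights.** Lemma 4 now provides sets $Y_l$. The first contains all sources, and the last contains all outputs. A selected message $q_t(v,c)$ enters a free check, since its next column would otherwise be zero. Likewise, a selected output of an occupied check must be an emission message.

For each variable or output matrix, nonsingularity gives a perfect matching between $Y_{l-1}$ and $Y_l$ along nonzero entries. Let each selected message $q_t$, and each output, copy its matched predecessor with weight $1$. Keep all other inputs of free checks idle. These choices do not affect the program.

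By induction, all selected messages are nonzero. Record their signs as bits, and give source $j$ the bit $b_j$. A variable or output layer permutes the selected bits. Idle messages are positive, so by (6) a check layer applies the invertible binary matrix $M_l[Y_l,Y_{l-1}]$ and adds a fixed linear function of $\sigma$.

The output bits are therefore $\mathbf Ab+\mathbf A'\sigma$ with $\mathbf A$ invertible. Both matrices depend only on the itinerary. ∎

## Appendix E: Proof of Theorem 2

Let $\Omega_0$ be the closure of the union of the boxes, and choose $\eta>0$ with $\eta a_v<1$ on $\Omega_0$ for all $v$. For any edge $(v,c)$, a ternary token can perform

$$z\leftarrow\mathsf Q(\alpha z+\beta a_v+\gamma s_c).\tag{9}$$

To do so, use Lemma 1(c) to bring it to $v$, with total sign $+1$, through a second check. In that last iteration, occupy $c$ with idle inputs, so that it outputs $s_c$. Then send (9) to a third check of $v$. This takes $O(N^2)$ iterations. Each iteration is a move, because at most $2(2g+1)+1=h$ checks are involved.

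We use the following instances of (9).

*Test.* If $E=\beta a_v+\gamma s_c$ satisfies $|E|\le3$, then $\mathsf Q(4z+E)$ fixes $\pm1$ and maps $0$ to $\mathsf Q(E)$. Given a box, first use

$$E=s_c^*s_c-\eta a_v$$

for every check $c$, with any $v\in\partial c$. This keeps $0$ if $s_c=s_c^*$ and changes it to $-1$ otherwise. Then, for every $v$ and any one $c\in\partial v$, use

$$E=-s_c^*s_c+\eta(a_v-\tau_vs_c^*s_c)\qquad\text{and}\qquad E=-s_c^*s_c-\eta(a_v-\tau'_vs_c^*s_c).$$

If the token is still $0$, then $s=s^*$. These two updates then keep $0$ exactly when $\tau_v<a_v<\tau'_v$, and change it to $-1$ otherwise. The complete test thus fixes $\pm1$, keeps $0$ inside the box, and changes $0$ to $-1$ outside it.

*Promote or demote.* Choose $R$ with $Ra_v\ge1$ on $\Omega_0$. The update $\mathsf Q((1+R/\eta)z\pm Ra_v)$ fixes both nonzero values. It maps $0$ to $+1$ with the plus sign (promote), and to $-1$ with the minus sign (demote).

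*Reset.* The update $\mathsf Q(z+\eta a_v)$ maps $-1$ to $0$ and fixes $0$ and $1$.

Suppose that a bit $b_j$ is prescribed on each box. Set $z=0$ and process all $K$ boxes. For each box, apply its test, promote if its prescribed bit is $1$, and reset. If its bit is $0$, replace the promotion by the identity update $\mathsf Q(z)$ along the same itinerary.

At the end, $z=1$ if the input lies in a box with bit $1$, and $z=0$ otherwise. Demote and then negate. The token is now nonzero on $\Omega_0$ and equals $(-1)^{b_j}$ on every box. Place mark $j$ here, and do this for $j=1,\dots,n$.

The itinerary does not depend on the prescribed bits. We may therefore take its matrices from Lemma 2 first, and then prescribe $b$ on each box by (7). This is possible because $e$ and $\sigma$ are constant on a box.

There are $O(KN^2)$ updates (9), hence $O(KN^4)$ moves. Lemma 2 gives a decoder with $O(KN^7)$ iterations. ∎

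## Appendix F: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By inner regularity, the finitely many level sets of $e$ contain compact sets of total measure greater than $1-\epsilon/2$. These sets are at positive distance from one another. Choose a sufficiently fine grid in the coordinates $a_v$ whose hyperplanes have measure zero. Finitely many disjoint boxes then cover the compact sets up to a null set, and each box meets only one of them. Assign to each box the corresponding value of $e$.

Theorem 2 realizes this assignment in the ternary class. The assignment is also computed by a circuit with threshold tests. Applying Theorem 1 on a compact set of measure greater than $1-\epsilon/2$ that avoids the grid gives the sum-product statement.

If $e$ is scale invariant, use a grid in the coordinates $a_v/a_1$ for $v\ne1$. Its tests $\operatorname{sgn}(a_v-\tau a_1)$ are linear, which gives the min-sum statement.

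The error rates of two decoders differ by at most their probability of disagreement. The limits follow by taking $e$ to be the bitwise MAP decoder or the ML decoder, which minimize the bit and block error rates respectively. ∎

*Proof of Theorem 4.* We first make $\mathsf D$ symmetric. Write $\bar x=x+\xi$, where $x$ is the transmitted codeword. By channel symmetry, $(\xi,a)$ is independent of $x$. Choose a binary matrix $\mathbf H^+$ with $\mathbf H\mathbf H^+\mathbf H=\mathbf H$. For a codeword $x^*$, put

$$\bar x'=\mathbf H^+\sigma+x^*,\qquad e=\mathsf D(\bar x',a)+\bar x'.$$

The vector $x'=\bar x'+\xi$ is a codeword. The error pattern of the symmetric decoder $e$ is

$$\xi+e=\mathsf D(x'+\xi,a)+x'.$$

If $x^*$ is uniform, then $x'$ is uniform and independent of $(\xi,a)$. Hence some fixed $x^*$ gives bit error rate at most $\mathcal R_{\rm BER}(\mathsf D)$. This conversion adds $O(N^2)$ gates. Applying Theorem 1 on compact sets of measure tending to one gives

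$$\inf_{f\in\mathcal F_T^{\rm MS}}\mathcal R_{\rm BER}(f)\le\mathcal R_{\rm BER}(\mathsf D).\tag{10}$$

Hard decisions are not Lipschitz in the weights, so we control the estimation error by VC dimension. A binary function class with $d$ real parameters that can be evaluated with $t$ arithmetic operations and comparisons has VC dimension at most $4d(t+2)$ [20, Theorem 8.4]. For the error indicator of one output bit of a min-sum or ternary decoder, both $d$ and $t$ are $O(N^2T)$.

For a class of VC dimension $V$, the expected uniform deviation between empirical and true means is $O(\sqrt{V/m})$ [20, Chapter 4]. Averaging over the output bits bounds the expected uniform deviation of the bit error rate by $O(N^2T/\sqrt m)$. The excess risk of $\hat f$ is at most twice the uniform deviation. By the bounded differences inequality, with probability at least $1-\delta$,

$$\mathcal R_{\rm BER}(\hat f)\le\inf_{f\in\mathcal F_T}\mathcal R_{\rm BER}(f)+\frac{CN^2T}{\sqrt m}+\sqrt{\frac{2\log(1/\delta)}m}.$$

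Part (a) now follows from (10), and part (b) follows from Theorem 3. ∎
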